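# Game Locking

Claude

*Autonomous unpublished manuscript*

### How Ten or More Players with Equally Many Actions Can Make Any Nash Equilibrium Nearly Mining-Proof

**Abstract.** Bono and Wolpert showed that a player can profit from a public outcome-contingent contract with an outside "game miner." They asked what becomes of a game when many players can sign such contracts. We give an answer for finite games with at least ten players who have equally many actions, and with arbitrary payoffs. For every Nash equilibrium and every $\varepsilon>0$ there are contracts, one per player, with three properties. The post-contract game has a unique Nash equilibrium, within $\varepsilon$ of the given one. Every miner breaks even. No player and miner can together gain more than $\varepsilon$ by replacing that player's contract, whichever equilibrium follows. The contracting game therefore has a pure $\varepsilon$-equilibrium under every equilibrium selection rule. The same holds if there are at least $19(M-1)$ players with between $2$ and $M$ actions each. The proof shows that every mixed profile of such a game can be *locked*: under suitable payoffs, whatever one player does, all the others stay arbitrarily close to that profile in every equilibrium among themselves.

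## 1 Introduction

### 1.1 How to Lock a Game

A game miner sells commitment. Her contract changes her client's payoffs, his opponents adjust, and she takes a share of the gain [Bono and Wolpert (2014)]. When every player has a miner, each contract invites a counter-contract. This paper asks whether there are contracts that leave almost nothing more to be mined, and whether the Nash equilibria of the original game can survive.

A pure equilibrium is easy to protect, since each player can make his equilibrium action dominant. Mixed equilibria are different, as an example shows.

**Example 1.** Two shops, $A$ and $B$, each stock a high-end (H) or a low-end (L) product. Shop $A$ chooses the row.

| | H | L |
|---|---|---|
| **H** | 3, 0 | 0, 1 |
| **L** | 2, 1 | 1, 0 |

In the unique Nash equilibrium (NE) both shops mix equally, and $A$ earns $1.5$. No pair of contracts protects this outcome. Suppose the post-contract game has an equilibrium near it, in which $A$ plays H with probability $p\approx 1/2$. Then $B$ is indifferent against $p$. If $A$ switches to a contract that makes his net payoff constant, $(p,\text{H})$ becomes an equilibrium. There $A$ and his miner share $2+p\approx 2.5$.

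Now let the same game be played in five towns, with no payoff links between towns, and let contracts refer to the actions of all ten shops. We will construct break-even contracts under which equal mixing by all ten is the only equilibrium. If any one shop then replaces its contract, the other nine hardly move, and the mining opportunity all but disappears.

Protection would be trivial if players could commit directly to mixed strategies. A contract, however, refers only to realized actions. A player who mixes is indifferent, so his probabilities can be disciplined only through the reactions of others. If those reactions are to be tiny, payoffs must be very sensitive to them. This appears to give great leverage to a player who breaks ranks, since his change of strategy need not be tiny. Our construction removes that leverage.

### 1.2 Related Literature

Bono and Wolpert (2014) study two players and one miner. They leave open the case of more players and several miners, and they raise the question of the meta-game in which one game is mined into another. They also mention an earlier version of their paper with competing miners, which we have not seen. Ramírez et al. (2023) continue the analysis in $2\times2$ games.

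Choosing a break-even contract amounts to choosing one's preferences, as in the delegation games of Fershtman, Judd and Kalai (1991). The closest solution concept to ours is the mental equilibrium of Winter, Méndez-Naya and García-Jurado (2017), in which a change of preferences must not pay in any resulting equilibrium. When only pure equilibria count, that requirement has little force in games with many players, because a deviation can lead to a game with no equilibrium. We count all mixed equilibria, allow a gain of $\varepsilon$, and also require a unique equilibrium before the deviation. Heller and Winter (2020) impose a similar all-equilibria requirement on distorted beliefs.

Birmpas et al. (2020) determine what one follower can achieve by faking his payoffs against one leader. Kolumbus and Nisan (2022) analyze a meta-game of payoff reports in three classes of two-player games. Kalai et al. (2010) obtain a folk theorem from commitments that refer to one another, which our contracts cannot do. We know of no earlier existence theorem for contract choice that covers many players, arbitrary payoffs and every equilibrium selection.

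On the technical side, Kreps (1981) studies which completely mixed profiles are the unique equilibrium of some game. We ask for approximate uniqueness that survives one arbitrary player. This is in the spirit of fault-tolerant implementation [Eliaz (2002)], but no messages or actions may be added to the game. Using players' probabilities as variables in a computation is an idea familiar from Bubelis (1979) and Daskalakis, Goldberg and Papadimitriou (2009). The reweighting of actions in Proposition 4 is a standard projective change of coordinates [see Hofbauer and Sigmund (1998)].

### 1.3 Overview

Section 2 gives the notation. Section 3 constructs locks, ending with the general locking theorem, Proposition 4. Section 4 derives the main result on game mining, Proposition 5, and shows that locks do not depend on exact knowledge of payoffs. Section 5 shows that locks require both an approximation and some assumption on the numbers of players and actions. Section 6 lists what remains open.

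## 2 Notation

The *pre-contract game* $\Gamma$ has players $1,\dots,n$, with $n\ge2$, finite action sets $X_i$, and payoffs $U_i:X\to\mathbb R$, where $X=\prod_iX_i$. Mixed profiles are written $\sigma$ or $\tau$. All norms are Euclidean.

Functions on $X$ are extended to mixed profiles by taking expectations. The extensions are exactly the *multi-affine* functions, those that are affine in each player's strategy separately. Hence a payoff for $j$ can be specified by a multi-affine *payoff vector* $F_j(\tau_{-j})\in\mathbb R^{X_j}$, whose entries are the expected payoffs of his actions.

A *contract* for $i$ is a function $D_i:X\to\mathbb R$ giving his payment, possibly negative, to a miner. His net payoff is $W_i=U_i-D_i$. The *post-contract game* $\Gamma(D)$ has payoffs $W=(W_1,\dots,W_n)$, and its set of equilibria is $NE(W)$. Every $W$ arises from some $D$. Define

$$E_i(W)=\{\tau:\ \text{every } j\ne i \text{ best responds to } \tau_{-j} \text{ under } W_j\}.$$

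The first proposition of Bono and Wolpert (2014) extends directly to $n$ players.

**Proposition 1.** *A profile is a NE after some replacement of $i$'s contract if and only if it lies in $E_i(W)$.*

*Proof.* A replacement leaves the others' payoffs unchanged, so every resulting NE lies in $E_i(W)$. If the replacement makes $i$'s net payoff constant, every element of $E_i(W)$ is a NE. ∎

Thus the most that $i$ and a miner can share is the maximum of $U_i$ over $E_i(W)$.

For the probability simplex in $\mathbb R^k$, let $\omega$ be the uniform distribution and $\Pi$ the Euclidean projection onto the simplex. Let $V_k$ be the space of vectors in $\mathbb R^k$ whose coordinates sum to zero, and let $x\circ y$ be the coordinatewise product. We use three standard facts.

- **(P1)** A distribution $p$ equals $\Pi(y)$ if and only if it maximizes $\langle\,\cdot\,,y-p\rangle$ over the simplex.
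- **(P2)** $\Pi(y)_s=\max\{y_s-\mu,0\}$ for a scalar $\mu$ depending on $y$. Adding a constant to all coordinates of $y$ does not change $\Pi(y)$, and $\Pi(0)=\omega$.
- **(P3)** $\langle y-y',\Pi(y)-\Pi(y')\rangle\ge\|\Pi(y)-\Pi(y')\|^2$. In particular, $\|\Pi(y)-\omega\|\le\|y\|$.

## 3 Locks

**Definition 1.** A payoff profile $W$ is an *$\varepsilon$-lock* of $\sigma$ if, for every player $i$ and every $\tau\in E_i(W)$,

$$\|\tau_j-\sigma_j\|\le\varepsilon\qquad\text{for all } j\ne i .$$

The same $W$ must work for every $i$, so no player can be trusted to discipline the rest. We first lock the uniform profile of ten players. They form two teams, each steered by a signal that depends on a reading of the other team.

### 3.1 A Team of Five

Fix $k\ge2$ and $0<\gamma\le1/k$, and set

$$\kappa=\frac{\gamma}{k^4},\qquad \eta=\frac{\gamma\kappa^2}{2k},\qquad \rho=\frac{\eta\kappa}{2}.$$

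A *team* consists of five players with $k$ actions each. Write their strategies as $a,b,c,d,e$, and put

$$z=a+b-2c,\qquad v=d-e .$$

The team's *reading* $R$ is the orthogonal projection onto $V_k$ of

$$Q=\langle b-c,v\rangle\,a+\langle a-c,v\rangle\,b+\eta\,(a\circ b+b\circ c+c\circ a). \tag{1}$$

No player occurs twice in any product, so $R$ is multi-affine.

The team *follows* a signal $\theta\in V_k$ if at least four of these five equations hold:

$$a=\Pi(\theta),\quad b=\Pi(\theta),\quad c=\Pi(\theta),\quad d=\Pi(\theta+\gamma z),\quad e=\Pi(\theta). \tag{2}$$

**Proposition 2.** *If a team follows $\theta$ and $\|\theta\|\ge\gamma$, then $\langle R,\theta\rangle\ge\rho\|\theta\|$.*

*Proof.* Let $p=\Pi(\theta)$. Since $\theta\in V_k$, we have $\langle R,\theta\rangle=\langle Q,\theta\rangle$, and for every $f\in\mathbb R^k$,

$$\langle f,\theta\rangle=\frac1k\sum_{s<t}(f_s-f_t)(\theta_s-\theta_t). \tag{3}$$

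If $f_s=\varphi(p_s)$ for a nondecreasing $\varphi$, then every term of (3) is nonnegative, by (P2).

Let $s$ and $t$ index a largest and a smallest coordinate of $\theta$. Then $\theta_s-\theta_t\ge\|\theta\|/k$ and $p_s\ge1/k$. The difference $p_s-p_t$ equals $\theta_s-\theta_t$ if $p_t>0$, and equals $p_s$ otherwise. In both cases $p_s-p_t\ge\gamma/k$, and so $p_s^2-p_t^2\ge\gamma/k^2$. Keeping only this pair in (3) gives

$$\langle p,\theta\rangle\ge\kappa\|\theta\|,\qquad \langle p\circ p,\theta\rangle\ge\kappa\|\theta\|. \tag{4}$$

If $a=b=c=p$, then $Q=3\eta\,p\circ p$ whatever $d$ and $e$ are, and (4) proves the claim.

Otherwise exactly one of $a,b,c$ is some $q\ne p$, and the equations for $d$ and $e$ hold. Then $z=\beta(q-p)$, where $\beta=1$ if the exception is $a$ or $b$, and $\beta=-2$ if it is $c$. In all three cases (1) reduces to

$$Q=\langle z,v\rangle\,p+\eta\,(p\circ p+2\,p\circ q). \tag{5}$$

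Let $\nu=\|v\|$. Since $v=\Pi(\theta+\gamma z)-\Pi(\theta)$, (P3) gives

$$\langle z,v\rangle\ge\nu^2/\gamma. \tag{6}$$

It remains to bound the term $p\circ q$. Let $\mu$ and $\mu'$ be the scalars of (P2) for $\theta$ and $\theta+\gamma z$, and put $\lambda=(\mu'-\mu)/(\gamma\beta)$. Define

$$\varphi(x)=x\cdot\min\{1,\max\{0,x+\lambda\}\},$$

which is nondecreasing on $[0,1]$. We claim that $|p_sq_s-\varphi(p_s)|\le\nu/\gamma$ for every coordinate $s$.

If $p_s\le\nu$, both numbers lie in $[0,\nu]$, and the claim holds. If $p_s>\nu$, then $p_s$ and $d_s=p_s+v_s$ are both positive. Hence $v_s=\gamma z_s+\mu-\mu'$, that is,

$$q_s=p_s+\lambda+\frac{v_s}{\gamma\beta}.$$

So $p_s+\lambda$ is within $\nu/\gamma$ of $q_s$. Truncating it to $[0,1]$ does not increase this distance, and neither does multiplying both numbers by $p_s$. This proves the claim.

By the claim and (3),

$$\langle p\circ q,\theta\rangle\ge-\frac{\sqrt k\,\nu}{\gamma}\,\|\theta\|. \tag{7}$$

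Combining (4)–(7) and minimizing over $\nu$,

$$\frac{\langle R,\theta\rangle}{\|\theta\|}\ \ge\ \eta\kappa+\frac{\kappa\nu^2-2\eta\sqrt k\,\nu}{\gamma}\ \ge\ \eta\kappa-\frac{\eta^2k}{\gamma\kappa}\ =\ \rho. \qquad∎$$

Equation (5) explains why one member cannot mislead the other team. His deviation enters the reading with the tiny weight $\eta$. It is also faintly copied by $d$, and this raises the weight $\langle z,v\rangle$ on the correct strategy $p$. Any deviation that could reverse the reading is outweighed in this way.

### 3.2 A Committee of Ten

A *committee* consists of two disjoint teams, $g=1,2$, with the same $k$ and $\gamma$. Let $R_g$ and $z_g$ be as above, and let $S_g$ be the sum of $\tau_j-\omega$ over team $g$. Note that $\|S_g\|\le5$.

The committee has an *input* $I\in V_k$. This is any multi-affine function of the strategies of nonmembers with $\|I\|\le L$. Set $K=(7+L)/\rho$ and define the signals

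$$\theta_1=S_1+I-KR_2,\qquad \theta_2=S_2+KR_1. \tag{8}$$

Give member $j$ of team $g$ the payoff vector

$$F_j=\begin{cases}\theta_g+\gamma z_g-\tau_j&\text{if } j \text{ has role } d,\\ \theta_g-\tau_j&\text{otherwise.}\end{cases} \tag{9}$$

This is a legitimate payoff vector. The term $-\tau_j$ cancels $j$'s contribution to $S_g$, and what remains is multi-affine and independent of $\tau_j$.

Finally, define the committee's *output* $Y=KR_2-S_1$. It is a multi-affine function of the members' strategies alone, and $I-Y=\theta_1$.

**Proposition 3.** *At every mixed profile the following hold.*

1. *If at least nine members best respond, then $\|I-Y\|<\gamma$, and each member who best responds is within $4\gamma$ of $\omega$.*
2. *If all ten best respond, then $\|I-Y\|\le\gamma\|I\|$, and each member is within $\gamma\|I\|$ of $\omega$.*

*Proof.* By (P1) and (9), a member of team $g$ best responds exactly when his equation in (2) holds for $\theta_g$. So each team follows its signal. From (8),

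$$K\langle R_1,\theta_1\rangle+K\langle R_2,\theta_2\rangle=\langle S_1+I,\theta_2\rangle-\langle S_2,\theta_1\rangle. \tag{10}$$

Suppose both signals have norm at least $\gamma$. By Proposition 2, the left side of (10) is at least $(7+L)(\|\theta_1\|+\|\theta_2\|)$. The right side is at most $(5+L)(\|\theta_1\|+\|\theta_2\|)$, a contradiction.

Suppose instead that $\|\theta_g\|\ge\gamma$ while the other signal has norm below $\gamma$. Proposition 2 gives $\|KR_g\|\ge7+L$. The equation in (8) for the other signal gives $\|KR_g\|\le5+L+\gamma$, again a contradiction.

Both signals therefore have norm below $\gamma$. Since $\|z_g\|\le2\sqrt2<3$, part 1 follows from (2) and (P3).

If all ten best respond, then $z_g=0$ and every member of team $g$ plays $\Pi(\theta_g)$. This equals $\omega+\theta_g$, because $\|\theta_g\|<1/k$. Thus $S_g=5\theta_g$, and the right side of (10) is $\langle I,\theta_2\rangle$. Moreover,

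$$\langle R_g,\theta_g\rangle=3\eta\sum_s\theta_{g,s}^2\Big(\frac2k+\theta_{g,s}\Big)\ge\frac{3\eta}{k}\|\theta_g\|^2 .$$

With $t=(\|\theta_1\|^2+\|\theta_2\|^2)^{1/2}$, equation (10) now gives $(3\eta K/k)\,t^2\le\|I\|\,t$. Since $K\ge1/\rho\ge k/(\eta\gamma)$, we get $t\le\gamma\|I\|$. This proves part 2. ∎

A committee thus does two jobs, even when one member is arbitrary. It locks its own members, and it reproduces its input as a function of its own actions. The second job lets us lock everyone else.

### 3.3 Any Number of Players

**Definition 2.** Let $m$ be the largest support size in $\sigma$. The profile $\sigma$ is *covered* if

- (a) at least ten players have $m$ or more actions, or
- (b) at least $19(m-1)$ players have two or more actions.

Every profile is covered if there are ten or more players with equally many actions. Every profile is also covered if there are at least $19(M-1)$ players and each has between $2$ and $M$ actions.

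**Proposition 4 (Locking theorem).** *For every covered profile $\sigma$ and every $\varepsilon>0$ there is an $\varepsilon$-lock $W$ of $\sigma$ that has a unique NE $\sigma'$. It satisfies $\|\sigma'_j-\sigma_j\|\le\varepsilon$ for all $j$. If $\sigma$ is completely mixed, we can take $\sigma'=\sigma$.*

*Proof.* If $m=1$, make the actions of $\sigma$ strictly dominant. So let $m\ge2$.

*Step 1: forming committees.* We choose working sets $X'_j$ with $\operatorname{supp}\sigma_j\subseteq X'_j\subseteq X_j$ and $|X'_j|\le m$. Each is the support unless stated otherwise.

Under (a), enlarge ten working sets to size $m$ and let their owners form one committee.

Under (b), enlarge singleton working sets to size two wherever possible. Sort the players with $|X'_j|\ge2$ by the size of their working sets, and divide each class into committees. At most nine players are left over in each of the $m-1$ classes, so there are at least $m-1$ committees.

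Either way we have disjoint committees $h=1,\dots,r$, whose members have $k_h$ working actions, with $\sum_h(k_h-1)\ge m-1$. Hence there is a linear isometric embedding

$$J=(J_1,\dots,J_r):V_m\to V_{k_1}\times\dots\times V_{k_r}.$$

Call the players on no committee *outsiders*.

*Step 2: locking the uniform profile on the working sets.* In this step $j$'s action set is $X'_j$, identified with $\{1,\dots,|X'_j|\}$, and $\omega_j$ is uniform on it. Let $0<\gamma\le\min\{1/m,1/(2n)\}$. Padding vectors with zeros to length $m$, define

$$T=\sum_{j\text{ outsider}}(\tau_j-\omega_j)\in V_m .$$

Give committee $h$ the payoffs (9) with input $I_h=J_hT$ and $L=n$, and let $Y_h$ be its output. Put $\hat T=J^{*}(Y_1,\dots,Y_r)$, where $J^*$ is the adjoint of $J$. Then $\hat T$ depends only on committee members. Since $J^*J$ is the identity and $J^*$ does not increase norms,

$$\|T-\hat T\|^2\le\sum_h\|I_h-Y_h\|^2. \tag{11}$$

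Give outsider $j$ the payoff vector consisting of the first $|X'_j|$ coordinates of $T-\hat T$, minus $\tau_j$. Again $\tau_j$ cancels. By (P1) and (P3), an outsider who best responds satisfies

$$\|\tau_j-\omega_j\|\le\|T-\hat T\|. \tag{12}$$

Call the resulting payoff profile $\bar W$.

If $\tau\in E_i(\bar W)$, at least nine members of each committee best respond. By Proposition 3(1), (11) and (12), every $j\ne i$ is within $\max\{4,\sqrt r\}\,\gamma$ of $\omega_j$.

If $\tau\in NE(\bar W)$, Proposition 3(2) and (11) give $\|T-\hat T\|\le\gamma\|T\|$. Summing (12) over outsiders gives $\|T\|\le n\gamma\|T\|$, so $T=0$. All inputs then vanish, and everyone plays uniformly. Since a NE exists, the uniform profile is the unique one.

*Step 3: moving the lock to $\sigma$.* Choose $\sigma'_j$ with support exactly $X'_j$ and within $\varepsilon/2$ of $\sigma_j$. If $\sigma$ is completely mixed, take $\sigma'=\sigma$. Let $\ell_j:X_j\to X'_j$ be any map that fixes each element of $X'_j$. Define

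$$W_j(x)=\frac{\bar W_j(\ell_1(x_1),\dots,\ell_n(x_n))}{\prod_{l\ne j}\sigma'_l(\ell_l(x_l))}-\mathbf 1[x_j\notin X'_j].$$

Given a profile $\tau$, define a profile $\bar\tau$ on the working sets by

$$\bar\tau_l(y)=\frac{\tau_l(\ell_l^{-1}(y))}{N_l\,\sigma'_l(y)},$$

where $N_l>0$ is a normalizing constant. Then

$$W_j(x_j,\tau_{-j})=\Big(\prod_{l\ne j}N_l\Big)\,\bar W_j(\ell_j(x_j),\bar\tau_{-j})-\mathbf 1[x_j\notin X'_j].$$

Suppose $j$ best responds at $\tau$ under $W$. Then he uses only working actions, and each of them is a best response to $\bar\tau_{-j}$ under $\bar W$. As $\bar\tau_j$ has the same support, it too is a best response. Also,

$$\tau_j(y)=\frac{\sigma'_j(y)\,\bar\tau_j(y)}{\sum_{y'}\sigma'_j(y')\,\bar\tau_j(y')}\qquad(y\in X'_j). \tag{13}$$

The right side of (13) is a continuous function of $\bar\tau_j$ that does not involve $\gamma$. It equals $\sigma'_j$ when $\bar\tau_j$ is uniform.

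Now $\tau\in E_i(W)$ implies $\bar\tau\in E_i(\bar W)$. For small enough $\gamma$, Step 2 and (13) put every $\tau_j$ with $j\ne i$ within $\varepsilon/2$ of $\sigma'_j$. So $W$ is an $\varepsilon$-lock of $\sigma$. Likewise, $\tau\in NE(W)$ implies that $\bar\tau$ is uniform, so $\tau=\sigma'$. ∎

## 4 Competitive Game Mining

Suppose each player deals with a different miner and has all the bargaining power.

- **Stage One:** The players simultaneously choose contracts. A miner accepts a contract if she expects not to lose money on it.
- **Stage Two:** The contracts become public, and a NE of $\Gamma(D)$ is played.

A *selection rule* $\phi$ assigns a NE of $\Gamma(D)$ to each $D$. It need not be continuous. A contract $D_i$ is *acceptable* against $D_{-i}$ if its expected payment at $\phi(D)$ is nonnegative. A profile of acceptable contracts is an *$\varepsilon$-equilibrium* if no player can raise his net payoff by more than $\varepsilon$ with another acceptable contract. The next definition gives a stronger property that does not mention $\phi$.

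**Definition 3.** A contract profile $D$ is *$\varepsilon$-mining-proof* if

1. $\Gamma(D)$ has a unique NE $\sigma'$;
2. $D_i(\sigma')=0$ for every $i$; and
3. $U_i(\tau)\le U_i(\sigma')+\varepsilon$ for every $i$, every contract $D'_i$, and every NE $\tau$ of $\Gamma(D'_i,D_{-i})$.

**Proposition 5 (Main theorem).** *Let $\sigma$ be a covered NE of a finite game $\Gamma$, and let $\varepsilon>0$. There is an $\varepsilon$-mining-proof contract profile $D$ whose equilibrium $\sigma'$ satisfies $\|\sigma'_j-\sigma_j\|\le\varepsilon$ for all $j$, with $\sigma'=\sigma$ if $\sigma$ is completely mixed. This $D$ is an $\varepsilon$-equilibrium of the contracting game under every selection rule.*

*In particular, this holds for every NE of every game with ten or more players who have equally many actions. It also holds for every NE of every game with at least $19(M-1)$ players who each have between $2$ and $M$ actions.*

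*Proof.* Choose $0<\delta\le\varepsilon$ so that moving each player's strategy by at most $\delta$ changes each $U_i$ by at most $\varepsilon/2$. Let $W$ be the $\delta$-lock of Proposition 4, with unique NE $\sigma'$. Add a constant to each $W_i$ so that $W_i(\sigma')=U_i(\sigma')$. This changes no best response. Then $D=U-W$ satisfies conditions 1 and 2.

Let $\tau$ be a NE of $\Gamma(D'_i,D_{-i})$. By Proposition 1, $\tau\in E_i(W)$, so every $j\ne i$ is within $\delta$ of $\sigma_j$. Because $\sigma$ is a NE of $\Gamma$,

$$U_i(\tau)\le U_i(\tau_i,\sigma_{-i})+\frac\varepsilon2\le U_i(\sigma)+\frac\varepsilon2\le U_i(\sigma')+\varepsilon .$$

This is condition 3.

Every selection rule chooses $\sigma'$ at $D$. So each $D_i$ is acceptable and leaves $i$ with $U_i(\sigma')$. If an acceptable replacement leads to $\tau$, it leaves him with $U_i(\tau)-D'_i(\tau)\le U_i(\sigma')+\varepsilon$. ∎

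This proves the claim in Example 1. The proof uses nothing about how the deviator arrives at his strategy. The same bound therefore applies if he deletes some of his actions, hires a delegate, or commits directly to a mixed strategy.

The contracts above cancel the original payoffs exactly. Locking does not require such precision.

**Proposition 6.** *Let $W$ be an $\varepsilon$-lock of $\sigma$, with $\varepsilon>0$, and let $B>0$. There is $\Lambda>0$ such that $U+\Lambda W$ is a $2\varepsilon$-lock of $\sigma$ for every payoff profile $U$ with entries in $[-B,B]$.*

*Proof.* Otherwise there are $\Lambda_t\to\infty$, such profiles $U^t$, players $i\ne j$, and $\tau^t\in E_i(W+U^t/\Lambda_t)$ with $\|\tau^t_j-\sigma_j\|>2\varepsilon$. Passing to a subsequence, we may fix $i$ and $j$ and assume $\tau^t\to\tau$. The best response inequalities pass to the limit, so $\tau\in E_i(W)$. But $\|\tau_j-\sigma_j\|\ge2\varepsilon$, a contradiction. ∎

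So the single contract profile $D=-\Lambda W$ locks $\sigma$ in all these games at once, although it need not break even in each. With $B$ large enough, it also withstands any given bound on side payments of the kind studied by Jackson and Wilkie (2005).

## 5 Limits of Locking

**Proposition 7.**

1. *A profile that is not pure has no $0$-lock.*
2. *If $\sigma$ has an $\varepsilon$-lock for every $\varepsilon>0$, then for all $i\ne j$,*
$$|\operatorname{supp}\sigma_j|-1\le\sum_{l\ne i,j}(|X_l|-1).$$
3. *With three players who have two actions each, a completely mixed profile has no $\varepsilon$-lock for small $\varepsilon$.*

*Proof.* (1) Let $W$ be a $0$-lock of $\sigma$, and let $j$ mix. Every NE lies in all the sets $E_i(W)$, so $\sigma$ is the only NE. Fix $j$ at an action $x_j\in\operatorname{supp}\sigma_j$. The game among the others has an equilibrium, and by the lock it is $\sigma_{-j}$. Since $x_j$ is a best response to $\sigma_{-j}$, the profile $(x_j,\sigma_{-j})$ is a second NE, a contradiction.

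For the other two parts, let $W$ be an $\varepsilon$-lock with $\varepsilon$ below every positive probability in $\sigma$.

(2) Take $\tau\in NE(W)$. Then $\tau_j$ is positive on $\operatorname{supp}\sigma_j$. Consider vectors $y$ that are supported on $\operatorname{supp}\sigma_j$ and sum to zero. Require that replacing $\tau_j$ by $\tau_j+y$ preserve the payoff differences between the actions of each $l\ne i,j$. This imposes $\sum_{l\ne i,j}(|X_l|-1)$ homogeneous linear equations.

If the inequality fails, there is a solution $y\ne0$. Scale it until a coordinate of $\tau_j+y$ in $\operatorname{supp}\sigma_j$ first reaches zero. Everyone but $i$ still best responds, so the new profile lies in $E_i(W)$. But $j$ is now more than $\varepsilon$ from $\sigma_j$, a contradiction.

(3) Let $f(t_2,t_3)$ be the payoff difference between player 1's actions when players 2 and 3 use their first actions with probabilities $t_2$ and $t_3$. Fix $t_3$. If one action of player 1 were a best response to every $t_2$, that action and a best reply by player 2 would give a point of $E_3(W)$ that violates the lock. Hence $f(0,t_3)f(1,t_3)<0$ for all $t_3$, and so $f(1,\cdot)$ never vanishes. Exchanging players 2 and 3 gives $f(1,0)f(1,1)<0$. This contradicts the intermediate value theorem. ∎

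By part 2, only pure profiles can be locked to arbitrary accuracy in two-player games. Part 2 also shows that the linear growth in condition (b) is unavoidable: if one player mixes over $m$ actions and the rest have two actions each, at least $m+1$ players are needed. For two-action games, the least number of players at which every profile can be locked lies between four and ten.

## 6 Discussion

Bono and Wolpert asked whether game mining means that some games should never be observed. For the games of Proposition 5, the payoffs may be rewritten completely while play stays as Nash equilibrium predicts. Each equilibrium can be supported, to any accuracy, by contracts on which miners earn nothing and which leave almost nothing to a miner with one client. Example 1 shows that this can fail with two players.

The result has limits. It is an existence theorem, and the contracting game may have other equilibria with other outcomes. It protects against the replacement of one contract, so it does not cover a miner who signs several players. It concerns Nash play, and says nothing about correlated play or the convergence of learning. The contracts also refer to the actions of many players and contain terms of very different sizes.

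Three questions remain. The first is the least number of players needed for locking. The second is how that number grows when several players may deviate together. The third is whether $\varepsilon$ can be removed from Proposition 5. By Proposition 7(1), exact locks cannot do this, so a proof would need opponents who react to a deviation in a way that never helps the deviator.
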